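# Semi-Parametric Contextual Pricing Below Square-Root Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether covariates can make it easier to learn a price. In the log-linear model of Shah, Blanchet and Johari, a valuation is an unknown covariate-dependent scale times a residual with an unknown non-parametric distribution, and the seller sees only whether a sale occurs. Without covariates, regret of order $\sqrt n$ is unavoidable. We determine the minimax regret, up to constant factors, for every covariate distribution satisfying mild moment conditions. When demand has Hölder smoothness above two, it is $o(\sqrt n)$ exactly when the scale is not bounded away from zero, and it can be polynomially smaller than $\sqrt n$. For Gaussian covariates we also find the exact leading constant. These bounds are attained by a polynomial-time policy that experiments on the cheapest customers and knows neither the regression parameter nor the covariate distribution.

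## 1 Introduction

An online marketplace may sell items whose values differ by several orders of magnitude. Shah, Blanchet and Johari (2019), hereafter SBJ, model a customer's valuation as $V=e^{\theta_0^\top X}Z$. The covariate $X$ is observed, while $\theta_0$ and the distribution of $Z$ must be learned from binary sales data. They give a regret bound of $\tilde O(\sqrt n)$. This cannot be improved in general, since the covariates may be identically zero (Kleinberg and Leighton, 2003). But what if the covariates do vary? Can they make the problem *easier* than having none?

Call $W=e^{\theta_0^\top X}$ the customer's *stake*, and call $p/W$ the *multiplier* of a price $p$. Three properties of the model suggest that the answer is yes. *First*, the optimal multiplier is the same for all customers. *Second*, a trial of a given multiplier is equally informative at every stake. *Third*, the cost of that trial is proportional to the stake. The platform should therefore experiment on cheap customers and apply what it learns to everyone.

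The obstacle is that very cheap customers are scarce. To learn enough from a few of them, the platform must perturb their prices substantially, and this biases a non-parametric estimate. We show that this tradeoff singles out a *critical stake* $a(n)$, and that the minimax regret is of order
$$\sqrt{n\cdot \mathbb E[W]\cdot a(n)} .$$

Suppose demand has Hölder smoothness $\beta>2$. If stakes are uniform on $(0,1)$, this order is $n^{\beta/(3\beta-2)}$. In the setting that SBJ simulate, with Gaussian covariates and uniform residuals, the local minimax regret is asymptotic to
$$\frac{\sqrt n}{4}\,\exp\left(\frac{2\beta-1}{4\beta-4}-\frac12\sqrt{\frac{\beta-2}{\beta-1}\ln n}\right). \tag{1}$$
We also show that the gain disappears when $\beta=2$, and when a policy must choose its log-linear pricing rule before seeing the covariate.

### 1.1 Related work

**Non-contextual dynamic pricing.** Lower bounds of order $\sqrt n$ hold even for smooth parametric demand (Kleinberg and Leighton, 2003; Broder and Rusmevichientong, 2012; Keskin and Zeevi, 2014). Smoothness alone therefore does not explain our rates. From these papers we borrow hard families in which near-optimal prices are uninformative, and from the last of them the use of the van Trees inequality.

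**Contextual dynamic pricing.** Most work since SBJ concerns the additive model $V=\theta_0^\top X+Z$. To our knowledge, no earlier bound falls below $\sqrt n$ when both $\theta_0$ and a non-parametric residual distribution are unknown; see Table 1.

1. With a known residual distribution, logarithmic regret is possible (Javanmard and Nazerzadeh, 2019; Xu and Wang, 2021).
2. With an unknown $\beta$-smooth distribution and a quadratic revenue peak, Fan et al. (2026) obtain the optimal exponent $(2\beta-1)/(4\beta-3)$, which exceeds $1/2$. The case $\beta=2$ is due to Wang and Chen (2025).
3. Chai et al. (2026) use the fact that, in the additive model, diverse covariates make a greedy policy explore. Their rate drops below $\sqrt n$ only when the mean valuation is known. This source of exploration is absent in the log-linear model, where all optimal prices query the same residual quantile.

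| | Model | $\theta_0$ unknown | Regret, up to logarithms |
|---|---|---|---|
| Kleinberg and Leighton (2003) | no covariates | n/a | $\sqrt n$ |
| Fan et al. (2026) | additive | yes | $n^{(2\beta-1)/(4\beta-3)}$ |
| Chai et al. (2026) | additive | no | $n^{3/(2\beta+1)}$ |
| Chai et al. (2026) | additive | yes | $n^{\max\{1/2,\,3/(2\beta+1)\}}$ |
| SBJ | log-linear | yes | $\sqrt n$ |
| This paper | log-linear | yes | $n^{1/\beta}$ to $\sqrt n$, tight for each covariate law |

*Table 1: Pricing with binary feedback and non-parametric residuals. Assumptions differ between rows.*

**Learning techniques.** Exploring when mistakes are cheap is the idea behind the opportunistic bandits of Wu, Guo and Liu (2018), the closest precursor of our policy. They treat finitely many arms and an observed load. They improve the coefficient of logarithmic regret, and get bounded regret when the load is sometimes zero. Here stakes must be estimated, prices are continuous, and the scarcity of cheap rounds determines the rate.

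Our slope estimator is a higher-order finite difference, as in Fabian (1967) and Polyak and Tsybakov (1990). Our initial regression on uniformly random prices follows Fan, Guo and Yu (2024). Theorem 3(c) is in the spirit of the impossibility results of Locatelli and Carpentier (2018).

## 2 Preliminaries

### 2.1 Model

The horizon $n$ is known. At time $t$ the platform sees $X_t\in\mathbb R^d$, posts $p_t\ge0$, and observes $Y_t=\mathbf 1\{V_t\ge p_t\}$, where
$$V_t=W_tZ_t,\qquad W_t=e^{\theta_0^\top X_t}.$$
A policy may use $X_t$, all earlier observations, and independent randomization.

**A1.** *The sequences $\{X_t\}$ and $\{Z_t\}$ are i.i.d. and independent of each other. The matrix $\Sigma=\operatorname{Cov}(X)$ is nonsingular, $\mathbb Ee^{\lambda\|X\|}<\infty$ for some $\lambda>0$, and $\mathbb EW^2<\infty$.*

We write $\bar w=\mathbb EW$ and $w_0=\operatorname{ess\,inf}W$.

### 2.2 The oracle and regret

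Let $S(z)=\mathbb P(Z\ge z)$ and $F(z)=zS(z)$, and let $z^*$ maximize $F$. The oracle posts $z^*W_t$. The expected regret of a policy $\mathcal A$ is
$$R_n(\mathcal A,S)=\sum_{t=1}^n\mathbb E\big[W_t\big(F(z^*)-F(p_t/W_t)\big)\big].$$
The quantity inside the expectation lies in $[0,W_t]$.

### 2.3 Smoothness assumption

Fix $\beta\ge2$, $H>1$ and $\kappa\in(0,1)$. Let $r$ be the largest integer strictly below $\beta$. For $f$ on $[0,1]$, let $\|f\|_\beta$ be the maximum of $\|f\|_\infty,\dots,\|f^{(r)}\|_\infty$ and the $(\beta-r)$-Hölder constant of $f^{(r)}$.

**A2.** *$S$ belongs to the class $\mathcal S=\mathcal S(\beta,H,\kappa)$ of survival functions satisfying $S(0)=1$, $S(1)=0$, $\|S\|_\beta\le H$ and*
$$F(z^*)-F(z)\ge\kappa(z-z^*)^2\qquad(0\le z\le1).$$

The growth condition corresponds to that of SBJ at $\theta=\theta_0$. The Hölder condition is additional. We do not assume that $F$ is concave or unimodal. Unless stated otherwise, $\beta>2$.

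We call $S_0$ *interior* if $S_0\in\mathcal S(\beta,H',\kappa')$ for some $H'<H$ and $\kappa'>\kappa$. The uniform law $S_0(z)=1-z$ is interior. We also write
$$q=S(z^*),\qquad \gamma=-F''(z^*),\qquad v=v(S)=(z^*)^2q(1-q).$$
Thus $v$ is the variance of the oracle's revenue at unit stake.

### 2.4 The critical stake

Put $b=\beta/(2\beta-2)$. For real $m>0$ define
$$a(m)=\min\big\{a>0:\ m\,\mathbb P(W\le a)\ge(m\bar w/a)^b\big\},\qquad \Psi(m)=\sqrt{m\,\bar w\,a(m)}. \tag{2}$$

The following heuristic explains this definition. Perturbing $N$ multipliers by about $h$ estimates $z^*$ with variance of order $1/I$, where $I=Nh^2$. The squared bias is of order $h^{2\beta-2}$, so we need $N\gtrsim I^{2b}$. If these customers have stakes at most $a$, the total regret is about $aI+n\bar w/I$, which is least at $I=\sqrt{n\bar w/a}$. The critical stake is the lowest threshold that supplies the required $I^{2b}$ customers.

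## 3 Pricing policy

Our policy, Low-Stakes Probing (LSP), takes as input $n$, $\beta$ and a parameter $\eta\in(0,1/4]$. After a short pilot it runs in geometrically growing epochs, taking one Newton step for $z^*$ and one for $\theta_0$ between epochs. The step for $\theta_0$ needs no experiments, because demand has elasticity one at the optimal price.

Perturbations are drawn from the following design.

**Lemma 1.** *There are a symmetric, finitely supported random variable $U$ and a function $\omega$, depending only on $\beta$ and $\eta$, such that*
$$\mathbb EU^2=1,\qquad \mathbb E\,\omega(U)^2\le1+\eta,\qquad \mathbb E[\omega(U)U^i]=\mathbf 1\{i=1\}\quad(0\le i\le r).$$

Let $M=\mathbb E[|\omega(U)||U|^\beta]$ and $\ell=\ln n$. Define $n_0<\dots<n_K=n$ backwards by $n_{k-1}=\lfloor\eta n_k\rfloor$, stopping at the first value that is at most $n^{1/(2\beta)}$. Below, "slope" means the least-squares slope on $X_t$ with an intercept. It is set to zero if it is not unique.

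**Pilot (customers $1,\dots,n_0$).**

1. For the first $\lfloor n_0/2\rfloor$ customers, draw $\ln p_t$ uniformly from $[-\ell^2,\ell^2]$. Let $\hat\theta_1$ be the slope of $2\ell^2Y_t$.
2. Split the others as evenly as possible into $L=\lceil\ell\rceil$ groups. Offer group $j$ the prices $(j/L)e^{\hat\theta_1^\top X_t}$. Let $\bar Y_j$ be its sale frequency and put $f_j=(j/L)\bar Y_j$.
3. Choose $j$ maximizing $f_j$ over $1<j<L$, and set
$$\hat z_1=j/L,\quad \hat f=f_j,\quad \hat q=\bar Y_j,\quad \hat v=\hat z_1^2\hat q(1-\hat q),\quad \hat\gamma=L^2(2f_j-f_{j-1}-f_{j+1}).$$
Let $\hat w$ be the pilot average of $\min\{e^{\hat\theta_1^\top X_t},\ell\}$.

**Epoch $k=1,\dots,K$ (customers $n_{k-1}+1,\dots,n_k$).** Write $m=n_{k-1}$, and write $\hat W_t=e^{\hat\theta_k^\top X_t}$ for current and past customers. Post $p_t=z_t\hat W_t$, where $z_t=\hat z_k$ unless $t$ is a probe. Epoch $K$ has no probes. For $k<K$, proceed as follows.

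1. *Threshold.* For $a>0$ put
$$I(a)=\frac1{\hat\gamma}\sqrt{\frac{\hat v\,\hat w\,n_{k+1}}a},\qquad h(a)=\Big(\frac{\eta}{M\sqrt{I(a)}}\Big)^{1/(\beta-1)},\qquad N(a)=\frac{I(a)}{h(a)^2}.$$
Let $\hat a_k$ be the least $a$ with $\#\{t\le m:\hat W_t\le a\}\ge N(a)$. Set $I_k=I(\hat a_k)$, $h_k=h(\hat a_k)$ and $N_k=\lceil N(\hat a_k)\rceil$.
2. *Probes.* These are the first $N_k$ customers in $(2m,4m]$ with $\hat W_t\le(1+\eta)\hat a_k$, or all such customers if there are fewer. They receive $z_t=\hat z_k+h_kU_t$, where the $U_t$ are independent copies of $U$.
3. *Updates.* Let
$$\hat g_k=\frac1{N_kh_k}\sum_{t\text{ a probe}}\omega(U_t)(z_tY_t-\hat f).$$
Let $\hat z_{k+1}$ be the projection of $\hat z_k+\hat g_k/\hat\gamma$ onto $[\hat z_1-\ell^{-1/2},\hat z_1+\ell^{-1/2}]$. Let $\hat\theta_{k+1}=\hat\theta_k+\hat B_k/\hat q$, where $\hat B_k$ is the slope of $Y_t$ over $t\in(m,2m]$.

Negative prices are replaced by zero. If $\hat\gamma\le0$ or $\hat v=0$, the policy posts price 1 after the pilot. Each epoch requires one sort and one regression, so the running time is polynomial in $n$ and $d$.

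## 4 Regret analysis

Throughout, $\theta_0$ and the law of $X$ are fixed and satisfy A1. The lower bounds apply even to policies that know both, while LSP knows neither. The proofs are in Appendix B.

**Theorem 1.** *Let $\beta>2$. There are constants $c,C>0$, depending only on $(\beta,H,\kappa)$, such that for all sufficiently large $n$,*
$$c\,\Psi(n)\le\inf_{\mathcal A}\sup_{S\in\mathcal S}R_n(\mathcal A,S)\le\sup_{S\in\mathcal S}R_n(\mathrm{LSP}_{1/4},S)\le C\,\Psi(n).$$
*In particular, the minimax regret is $o(\sqrt n)$ if and only if $w_0=0$.*

**Theorem 2.** *Suppose also that $a(2m)/a(m)\to1$ as $m\to\infty$. Then, with $C=C(\beta,H,\kappa)$,*
$$\limsup_{n\to\infty}\ \sup_{S\in\mathcal S}\frac{R_n(\mathrm{LSP}_\eta,S)}{\sqrt{v(S)}\,\Psi(n)}\le1+C\eta^{1/\beta}.$$
*Conversely, let $S_0$ be interior, let $\rho>0$, and put $\mathcal S_\rho=\{S\in\mathcal S:\|S-S_0\|_\beta\le\rho\}$. Then*
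$$\liminf_{n\to\infty}\ \inf_{\mathcal A}\sup_{S\in\mathcal S_\rho}\frac{R_n(\mathcal A,S)}{\sqrt{v(S_0)}\,\Psi(n)}\ge\sqrt{1-w_0/\bar w}.$$

First, consider the constant. By the growth condition, $z^*$ and $v$ are continuous in $S$. So when $w_0=0$, the two bounds of Theorem 2 meet as $\eta,\rho\to0$. In this sense the local minimax regret is asymptotic to $\sqrt{v(S_0)}\,\Psi(n)$. The curvature $\gamma$ does not appear.

Second, the rate is explicit in the following cases, which are computed in Appendix A.

| Stakes | $\Psi(n)$ |
|---|---|
| $w_0>0$, e.g. bounded covariates | $\sim\sqrt{n\,\bar w\,w_0}$ |
| $\ln W\sim\mathcal N(0,\sigma^2)$, $\sigma>0$ | $\sim\sqrt n\exp\Big(\frac{2\beta-1}{4\beta-4}\sigma^2-\frac\sigma2\sqrt{\frac{\beta-2}{\beta-1}\ln n}\Big)$ |
| $\mathbb P(W\le a)\asymp a^\nu$ as $a\to0$ | $\asymp n^{\frac{\nu(\beta-1)+1}{2\nu(\beta-1)+\beta}}$ |

The bound of SBJ grows with the ratio of the largest valuation to the smallest. The first row shows that, for smooth demand and a given mean stake, a lower minimum stake eventually helps. In the last row the exponent takes every value in $(1/\beta,1/2)$.

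Third, the improvement requires both the extra smoothness and the targeting of experiments. Call a policy *arm-based* if it selects $(z,\theta)$ with $z>0$ before seeing $X_t$, and then posts $ze^{\theta^\top X_t}$. The Decoupled and Sparse DEEP-C policies of SBJ are arm-based.

**Theorem 3.**

*(a) Over $\mathcal S(2,H,\kappa)$, the minimax regret is at least $c\,\bar w\sqrt n$ for large $n$, with $c=c(H,\kappa)>0$.*

*(b) For every $\beta>2$, the minimax regret of arm-based policies over $\mathcal S$ is $\Omega(\sqrt n)$.*

*(c) If policies $\mathcal A_n$ have regret $o(\sqrt n)$ under uniform residuals, then $n^{-1/2}\sup_{S\in\mathcal S(2,H,\kappa)}R_n(\mathcal A_n,S)\to\infty$.*

Finally, we note two limitations. The results are asymptotic: how large $n$ must be depends on $\theta_0$ and the covariate law, including its dimension, and we make no claim about moderate horizons. Also, when $w_0>0$, the constants in Theorem 2 differ by the factor $\sqrt{1-w_0/\bar w}$, and we do not close this gap.

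## Appendix A: Examples

If $w_0>0$, then $a(n)\to w_0$ by Lemma 2 below, so Theorem 2 applies.

If $\ln W\sim\mathcal N(0,\sigma^2)$, equality holds in (2). Put $A=-\ln a(n)$. The Gaussian tail estimate gives
$$\frac{A^2}{2\sigma^2}+bA=(1-b)\ln n+O(\ln\ln n),$$
and hence $A=\sigma\sqrt{2(1-b)\ln n}-b\sigma^2+o(1)$. Thus $a(2n)/a(n)\to1$. Substituting $\bar w=e^{\sigma^2/2}$ gives the second row. For $\sigma=1$ and uniform residuals we have $v=1/16$, which yields (1).

If $\mathbb P(W\le a)\asymp a^\nu$, then $a(n)\asymp n^{-(1-b)/(\nu+b)}$, which gives the third row. For example, let $X$ be the logarithm of an item size that is uniform on $(0,1)$, and let $\theta_0=1/\nu$. Then A1 holds and $\mathbb P(W\le a)=a^\nu$.

## Appendix B: Proofs of Theorems 1–3

We state four further lemmas and combine them. All lemmas are proved in Appendix C.

Constants $c,C$ depend only on $(\beta,H,\kappa)$. The symbols $O(\cdot)$ and $o(\cdot)$ denote deterministic bounds, which may also depend on $\eta$, $\theta_0$ and the law of $X$. In the upper bound they are uniform in $S\in\mathcal S$, $k$ and $t$. In the lower bounds they may depend on $S_0$ and $\rho$, and are uniform over policies. We take $n$ large, so that $K\le\ell$, $n_0\asymp n^{1/(2\beta)}$ and $1/\eta\le n_k/n_{k-1}\le2/\eta$.

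**Lemma 2.** *(a) For $S\in\mathcal S$, the numbers $z^*,1-z^*,q,1-q,\gamma$ lie in $[c,C]$. Also $z^*S'(z^*)=-q$ and $\|F\|_\beta\le C$.*

*(b) We have $a(m)\downarrow w_0$ as $m\to\infty$, and $\Psi(m)\ge\bar w\,m^{1/\beta}$. For $D\ge1$,*
$$a(m/D)\le D^{1-2/\beta}a(m),\qquad\text{equivalently}\qquad \Psi(m/D)\le D^{-1/\beta}\Psi(m).$$

The next lemma says that LSP estimates the stakes accurately and finds enough cheap customers. Let $\mathcal G_k$ be generated by everything that happens before epoch $k$, together with the covariates of epoch $k$.

**Lemma 3.** *There are a constant $D=D(\beta,H,\kappa,\eta)\ge1$ and events $E_1\supset\dots\supset E_K$, with $E_k\in\mathcal G_k$ and $\mathbb P(E_K^c)=O(n^{-4})$, such that on $E_k$:*

*(i) $|\hat z_1-z^*|\le C/\ell$, and $(\hat f,\hat q,\hat v,\hat\gamma,\hat w)=(F(z^*),q,v,\gamma,\bar w)+o(1)$.*

*(ii) The errors $\Delta_t=(\hat\theta_k-\theta_0)^\top X_t$ satisfy $|\Delta_t|\le\ell^{11}/\sqrt{n_{k-1}}$ for all $t\le n_k$.*

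*(iii) If $k<K$, then $\hat a_k\le(1+o(1))\,a(n_{k+1}/D)$, $h_k=o(1)$, $I_k\le N_kh_k^2\le(1+o(1))I_k$, and all $N_k$ probes are found.*

Next, each Newton step uses almost all the information in its probes. Put $\varepsilon_k=\hat z_k-z^*$.

**Lemma 4.** *For $k<K$, on $E_k$,*
$$\mathbb E[\varepsilon_{k+1}^2\mid\mathcal G_k]\le o(1)\,\varepsilon_k^2+(1+C\eta)\frac v{\gamma^2I_k}+O(\ell^{22}/n_{k-1}).$$

The last lemma shows that every policy must experiment in order to price accurately. Let $z_0,\gamma_0,v_0$ be the values of $z^*,\gamma,v$ under $S_0$.

**Lemma 5.** *Let $\beta>2$ and $S_0$ be interior, or let $\beta=2$ and $S_0$ be uniform. For each $\rho>0$ there is $s\in(0,1/4]$, not depending on the covariates, with the following property as $h\to0$.*

*Put $\tau=sh^{\beta-1}$. There are laws $S_\xi\in\mathcal S_\rho$, for $|\xi|\le\tau$, with optimal multipliers $z_0+\xi$, and a prior on $\xi$, under which the Bayes regret $\bar R_n$ of every policy satisfies*
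$$\bar R_n\ge\frac{\gamma'}2\sum_t\mathbb E[W_tQ_t],\qquad \mathbb E[Q_t\mid X_t]\ge\zeta:=(1-o(1))\frac{v_0/\gamma_0^2}{J+C\tau^{-2}}.$$
*Here $Q_t=(\bar z_t-z_0-\xi)^2$, where $\bar z_t$ is the projection of $p_t/W_t$ onto $[z_0-h,z_0+h]$, and $J=\sum_t\mathbb EQ_t$. The constant is $\gamma'=\gamma_0-o(1)$ if $\beta>2$, and $\gamma'=2\kappa$ if $\beta=2$.*

### B.1 Upper bounds

The pilot costs $O(n_0)$. By Cauchy–Schwarz, the event $E_K^c$ contributes at most $n\sqrt{\mathbb EW^2\,\mathbb P(E_K^c)}=o(1)$.

Consider epoch $k$ on $E_k$. Every multiplier $z_te^{\Delta_t}$ equals $z^*+o(1)$. Since $\beta>2$, the functions $F''$ have a common modulus of continuity. Taylor's theorem and the inequality $(x+y)^2\le(1+1/\ell)x^2+(1+\ell)y^2$ therefore give
$$F(z^*)-F(z_te^{\Delta_t})\le\big(\tfrac\gamma2+o(1)\big)(z_t-z^*)^2+O(\ell^{23}/n_{k-1}). \tag{3}$$
Given $\mathcal G_k$, the mean of $(z_t-z^*)^2$ is $\varepsilon_k^2+h_k^2$ for a probe and $\varepsilon_k^2$ otherwise. Each probe has $W_t\le(1+2\eta)\hat a_k$.

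Let $E_0$ be the whole sample space, and put
$$x_k=\gamma\,n_k\bar w\,\mathbb E[\varepsilon_k^2\mathbf 1_{E_{k-1}}],\qquad \Psi_k=\sqrt{v\,n_k\bar w\,a(n_k/D)}.$$
By the definition of $I_k$ and Lemma 3, on $E_k$ with $k<K$,
$$\max\Big\{\gamma\hat a_kI_k,\ \frac{v\,n_{k+1}\bar w}{\gamma I_k}\Big\}\le(1+o(1))\Psi_{k+1}. \tag{4}$$
The variable $\varepsilon_k^2\mathbf 1_{E_{k-1}}$ is independent of the stakes in epoch $k$, and $E_k\subset E_{k-1}$. So (3) and (4) bound the expected regret of epoch $k$ on $E_k$ by
$$\tfrac12(1+C\eta)\big(x_k+\Psi_{k+1}\big)+O(\ell^{23}),$$
where the term $\Psi_{k+1}$ is absent for $k=K$.

Lemma 4 and (4) give
$$x_{k+1}\le o(1)x_k+(1+C\eta)\Psi_{k+1}+O(\ell^{22}).$$
Since $x_1=O(n_0)$, summation yields $\sum_kx_k\le(1+C\eta)\sum_{k\ge2}\Psi_k+O(n_0)$. By Lemma 2(b), $\Psi_k\le\eta^{1/\beta}\Psi_{k+1}$ and $n_0=o(\Psi_K)$. Hence, for large $n$ and all $S\in\mathcal S$,
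$$R_n(\mathrm{LSP}_\eta,S)\le(1+C\eta^{1/\beta})\sqrt{v\,n\,\bar w\,a(n/D)}.$$
For Theorem 1, take $\eta=1/4$ and use $a(n/D)\le D^{1-2/\beta}a(n)$. Under the hypothesis of Theorem 2, monotonicity gives $a(n/D)/a(n)\to1$. This proves both upper bounds.

### B.2 Lower bounds

Lemma 5 immediately gives
$$\bar R_n\ge\tfrac{\gamma'}2\,n\bar w\zeta. \tag{5}$$
For any $a>0$ we have $W\ge(W-a)^++a-a\mathbf 1\{W<a\}$. Since $Q_t\le4h^2$, the lemma also gives
$$\bar R_n\ge\tfrac{\gamma'}2\big[n(\bar w-a)^+\zeta+aJ-4ah^2n\,\mathbb P(W<a)\big]. \tag{6}$$

Fix $\eta>0$. For a constant $D'\ge1$ to be chosen, put
$$a=a(D'n),\qquad I=\sqrt{n\bar w/a},\qquad \tau^{-2}=\eta I,\qquad h^2=(\eta s^2I)^{-1/(\beta-1)}.$$
Then $\tau=sh^{\beta-1}$ and $h\to0$. Minimality in (2) gives $n\mathbb P(W<a)\le(D')^{b-1}I^{2b}$. Since $2b-1/(\beta-1)=1$,
$$h^2n\,\mathbb P(W<a)\le(D')^{b-1}(\eta s^2)^{-1/(\beta-1)}\,I.$$
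As $b<1$, we can choose $D'=D'(\beta,\eta,s)$ so that the right side is at most $\eta I$.

For any $w\ge0$, the arithmetic–geometric mean inequality gives
$$nw\zeta+a(J+C\tau^{-2})\ge(2-o(1))\sqrt{v_0nwa}\,/\gamma_0 .$$
Apply this to (6) with $w=(\bar w-a)^+$, and to the average of (5) and (6) with $w=\bar w$. In each case the remaining terms total at most $C\eta aI=C\eta\sqrt{n\bar wa}$. Since $a\to w_0$,
$$\bar R_n\ge\Big(\sqrt{v_0}\max\big\{\tfrac12,\sqrt{1-w_0/\bar w}\big\}-C\eta-o(1)\Big)\sqrt{n\,\bar w\,a(D'n)}.$$

For Theorem 1, take $S_0$ uniform, $\rho=1$ and $\eta$ a small constant, and use $a(D'n)\ge(D')^{2/\beta-1}a(n)$. The last assertion of that theorem follows from $a(n)\to w_0$. For Theorem 2, use $a(D'n)/a(n)\to1$ and then let $\eta\to0$. ∎

### B.3 Proof of Theorem 3

Let $S_0$ be uniform throughout.

(a) Take $h=n^{-1/4}$ in Lemma 5. Then $J\le4\sqrt n$ and $\tau^{-2}=\sqrt n/s^2$, so (5) gives the claim.

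(b) Take $\tau=n^{-1/4}$ in Lemma 5. Condition on $\xi$, the past, and the chosen $(z,\theta)$. Then $G=\ln\big(p_t/(W_t(z_0+\xi))\big)$ is an affine function of $X_t$. Since $|\xi|\le h/4$, the variable $Q_t$ is within constant factors of $\min\{G^2,h^2\}$.

The $L^2$ and $L^4$ norms are equivalent on the finite-dimensional space of affine functions of $X$. The Paley–Zygmund inequality thus gives $\alpha>0$, independent of $G$, with $\mathbb P(G^2\ge\mathbb EG^2/2)\ge2\alpha$. Choose $w'>0$ with $\mathbb P(W<w')\le\alpha$. Then
$$\mathbb E[W\min\{G^2,h^2\}]\ge w'\alpha\min\{\mathbb EG^2/2,\,h^2\}\ge\tfrac12w'\alpha\,\mathbb E\min\{G^2,h^2\}.$$
Hence $\bar R_n=\Omega(J)$. By (5), also $\bar R_n=\Omega(n/(J+\sqrt n))$. One of these two bounds is $\Omega(\sqrt n)$.

(c) Fix $A>0$ and a small constant $s$. Put $h=An^{-1/4}$, $\tau=sh$ and $y=z-\frac12$. With the cutoff $\chi$ from the proof of Lemma 5, define
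$$\tilde F(z)=\tfrac14-y^2+\tau y\,\chi(y/h),\qquad \tilde S(z)=\tilde F(z)/z .$$
This perturbs $S_0$ and its revenue curve by at most $Cs$ in the Hölder norm of order 2. For small $s$, therefore, $\tilde S$ is decreasing and $\tilde F''\le-2\kappa$. So $\tilde S\in\mathcal S(2,H,\kappa)$, and its optimum is at $y=\tau/2$.

Let $y_t=p_t/W_t-\frac12$. By the chain rule, for every $a>0$, the Kullback–Leibler divergence of the history under $S_0$ from that under $\tilde S$ is at most
$$C\tau^2\sum_t\mathbb E_{S_0}\big[y_t^2\mathbf 1\{|y_t|\le h\}\big]\le C\tau^2\big(R_n(\mathcal A_n,S_0)/a+nh^2\mathbb P(W<a)\big).$$
The limit superior is at most $Cs^2A^4\mathbb P(W<a)$. Letting $a\to0$ shows that the divergence tends to zero.

Under $S_0$, we have $\mathbb E\sum_tW_t\mathbf 1\{|y_t|\ge\tau/4\}\le16R_n(\mathcal A_n,S_0)/\tau^2=o(n)$. So $\sum_tW_t\mathbf 1\{|y_t|<\tau/4\}\ge n\bar w/2$ with probability tending to one. By Pinsker's inequality the same holds under $\tilde S$, where each such customer costs at least $\kappa W_t\tau^2/16$. Hence $R_n(\mathcal A_n,\tilde S)\ge cA^2\bar w\sqrt n$ for large $n$, and $A$ was arbitrary. ∎

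## Appendix C: Proofs of the lemmas

**Proof of Lemma 1.** Let $u_j=\epsilon^j$ for $0\le j\le r$, and let $\lambda_j=\prod_{i\ne j}u_i^2/(u_i^2-u_j^2)$. Lagrange interpolation at zero gives $\sum_j\lambda_ju_j^{2i}=\mathbf 1\{i=0\}$ for $0\le i\le r$. As $\epsilon\to0$, we have $\lambda_r\to1$ and the other weights tend to zero. Fix $\epsilon$ so that $\Lambda=\sum_j|\lambda_j|$ satisfies $\Lambda^2\le1+\eta$.

Let $P_j=\mu|\lambda_j|/(\Lambda u_j^2)$, with $\mu$ chosen so that $\sum_jP_j=1$. Let $U$ take each of the values $\pm u_j/\sqrt\mu$ with probability $P_j/2$, and set
$$\omega(\pm u_j/\sqrt\mu)=\pm\sqrt\mu\,\lambda_j/(P_ju_j).$$
Then $\mathbb EU^2=1$ and $\mathbb E\omega(U)^2=\Lambda^2$. The moment $\mathbb E[\omega(U)U^i]$ vanishes for even $i$ by symmetry. For odd $i\le r$ it equals $\mu^{(1-i)/2}\sum_j\lambda_ju_j^{i-1}=\mathbf 1\{i=1\}$. ∎

**Proof of Lemma 2.** (a) Since $S(z)\ge1-Hz$, we have $z^*q\ge1/(4H)$. Also $q\le H(1-z^*)$. This bounds $z^*$, $q$ and $1-z^*$ from below. The condition $F'(z^*)=0$ reads $z^*S'(z^*)=-q$. As $S'$ is Lipschitz, $S'\le-q/2$ on an interval of length $c$ to the left of $z^*$, which bounds $1-q$ from below. The product rule gives $\|F\|_\beta\le C$, and the growth condition gives $\gamma\ge2\kappa$.

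(b) Put $\phi(a)=\mathbb P(W\le a)(a/\bar w)^b$. Then $a(m)$ is the least $a$ with $\phi(a)\ge m^{b-1}$. The function $\phi$ is nondecreasing, vanishes below $w_0$ and is positive above $w_0$. Since $m^{b-1}\downarrow0$, we get $a(m)\downarrow w_0$. The other claims follow from $\phi(a)\le(a/\bar w)^b$, from $\phi(xa)\ge x^b\phi(a)$ for $x\ge1$, and from $(1-b)/b=1-2/\beta$. ∎

**Proof of Lemma 3.** Call an event *typical* if it fails with probability $e^{-\Omega(\ell^2)}$. We use $O(\ell)$ typical events, among them the following three kinds.

(T1) $\max_{t\le n}\|X_t\|\le\ell^2$. This follows from A1.

(T2) For a fixed block of $m\le n$ customers, simultaneously for all $a$, the number with $W_t\le a$ lies between $0.9\,m\mathbb P(W\le a)-\ell^2$ and $1.1\,m\mathbb P(W\le a)+\ell^2$. By the quantile transform it suffices to treat uniform variables. Apply Bernstein's inequality at the points $i/m$, and use monotonicity between them.

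(T3) For $m\in[n_0/3,n]$ i.i.d. pairs $(X_t,Y_t)$ with $Y_t\in[0,1]$, the slope is within $\ell^6/\sqrt m$ of $\Sigma^{-1}\operatorname{Cov}(X,Y)$. Indeed, truncation at $\|X\|\le\ell^2$ changes the first and second moments by $e^{-\Omega(\ell^2)}$. By Hoeffding's inequality, each truncated empirical moment is typically within $\ell^5/\sqrt m$ of its mean. The slope is a locally Lipschitz function of these moments.

*The pilot.* In step 1, $\mathbb E[2\ell^2Y\mid X,Z]$ equals $\ell^2$ plus the projection of $\ln V$ onto $[-\ell^2,\ell^2]$. The variable $\ln V$ has exponential tails, by A1 and the bound $\mathbb P(Z<z)\le Hz$. So the population slope is within $e^{-\Omega(\ell^2)}$ of $\theta_0$. By (T3), the case $k=1$ of
$$\|\hat\theta_k-\theta_0\|\le\ell^9/\sqrt{n_{k-1}} \tag{7}$$
typically holds.

The map $y\mapsto S(ze^y)$ is $H$-Lipschitz. By (7) and Hoeffding's inequality, typically $|\bar Y_j-S(j/L)|\le\ell^{-3}$ for all $j$. The grid point nearest $z^*$ loses at most $C/L^2$, so the growth condition gives $|\hat z_1-z^*|\le C/\ell$. The claims about $\hat f,\hat q,\hat v$ follow. Moreover $\hat\gamma=-F''(z)+O(1/\ell)$ for some $z$ within $1/L$ of $\hat z_1$, so $\hat\gamma=\gamma+o(1)$.

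By (7) and (T1), $\hat w$ is within a factor $1+o(1)$ of the pilot average of $\min\{W_t,\ell\}$. That average is typically $\bar w+o(1)$, again by Hoeffding's inequality. This proves (i). The projection step then ensures $\hat z_k=z^*+o(1)$ for every $k$.

*The regression parameter.* Assume (i) and (7) for some $k<K$. Write $\delta=\hat\theta_k-\theta_0$ and $m=n_{k-1}$. Given the first $m$ customers, the observations in $(m,2m]$ are i.i.d., with $\mathbb E[Y\mid X]=S(\hat z_ke^{\delta^\top X})$. For every real $y$,
$$|S(\hat z_ke^y)-S(\hat z_k)-\hat z_kS'(\hat z_k)y|\le Cy^2,$$
by Taylor's theorem for small $y$ and boundedness otherwise. Hence
$$\Sigma^{-1}\operatorname{Cov}(X,Y)=\hat z_kS'(\hat z_k)\,\delta+O(\|\delta\|^2).$$
By Lemma 2(a), $\hat z_kS'(\hat z_k)=-\hat q+o(1)$. So (T3) typically gives
$$\|\hat\theta_{k+1}-\theta_0\|\le o(1)\|\delta\|+O(\ell^6/\sqrt m)\le\ell^9/\sqrt{n_k}.$$
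By induction, (7) holds for all $k$. Together with (T1), this proves (ii).

*The threshold.* Put $\epsilon=\ell^{11}/\sqrt{n_0}=o(1)$, so that $|\Delta_t|\le\epsilon$. By (i),
$$N(a)=(M/\eta)^{2/(\beta-1)}I(a)^{2b}\le D_0(n_{k+1}\bar w/a)^b$$
for some $D_0=D_0(\beta,H,\kappa,\eta)\ge1$. Define $D$ by $\eta^2D^{1-b}=8D_0$, and let $a'=a(n_{k+1}/D)$. By (2) and $m\ge\eta^2n_{k+1}/4$,
$$m\,\mathbb P(W\le a')\ge2D_0(n_{k+1}\bar w/a')^b.$$
For large $n$ we have $a'\le2\bar w$, so the right side is much larger than $\ell^2$. By (T2), at least $N(a')\ge N(e^\epsilon a')$ past customers have $W_t\le a'$, and hence $\hat W_t\le e^\epsilon a'$. Therefore $\hat a_k\le e^\epsilon a'$.

In particular $I_k\ge c\sqrt{n_0}$. It follows that $h_k=o(1)$, that $I_k\le N_kh_k^2\le I_k+1$, and that $N_k/\ell^2\to\infty$.

*The supply of probes.* By the definition of $\hat a_k$, at least $N_k$ past customers have $W_t\le e^\epsilon\hat a_k$. Apply (T2) to $[1,m]$ and to $(2m,4m]$. The second block then contains at least
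$$\tfrac{1.8}{1.1}(N_k-\ell^2)-\ell^2\ge N_k$$
such customers. Each has $\hat W_t\le e^{2\epsilon}\hat a_k\le(1+\eta)\hat a_k$, which proves (iii).

Take $E_k$ to be the event that (i)–(iii) hold in epochs $1,\dots,k$, with the deterministic bounds just obtained. This event belongs to $\mathcal G_k$, and $E_K$ is typical. ∎

**Proof of Lemma 4.** Condition on $\mathcal G_k$. The set of probes is then fixed, and the summands of $\hat g_k$ are independent. For a probe $t$, we have $\mathbb E[z_tY_t\mid U_t]=F_t(z_t)$, where $F_t(z)=e^{-\Delta_t}F(ze^{\Delta_t})$. This function has Hölder norm at most $C$ in a fixed neighborhood of $z^*$. Expanding to order $r$ and using Lemma 1,
$$\Big|h_k^{-1}\mathbb E\big[\omega(U_t)(z_tY_t-\hat f)\big]-F_t'(\hat z_k)\Big|\le CMh_k^{\beta-1}=C\eta/\sqrt{I_k}.$$
Also $F_t'(\hat z_k)=F'(\hat z_ke^{\Delta_t})=-(\gamma+o(1))\varepsilon_k+O(|\Delta_t|)$. So the mean of $\varepsilon_k+\hat g_k/\hat\gamma$ has absolute value at most
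$$o(1)|\varepsilon_k|+C\eta/\sqrt{I_k}+O(\ell^{11}/\sqrt{n_{k-1}}).$$

Next, $\mathbb E[(z_tY_t-\hat f)^2\mid U_t]=v+o(1)$. The variance of $\hat g_k$ is therefore at most $(1+\eta)(v+o(1))/I_k$. Adding the squared mean and the variance gives the stated bound for $\varepsilon_k+\hat g_k/\hat\gamma$. The projection interval contains $z^*$, so projection cannot increase the error. ∎

**Proof of Lemma 5.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Call $[z_0-h,z_0+h]$ the *window*. With $F_0(z)=zS_0(z)$ and $z_\xi=z_0+\xi$, define
$$T_\xi(z)=F_0(z_\xi)+F_0'(z_\xi)(z-z_\xi)-F_0(z_0),$$
$$F_\xi(z)=F_0(z)-\chi\Big(\frac{z-z_0}h\Big)T_\xi(z),\qquad S_\xi(z)=F_\xi(z)/z.$$
Since $|\xi|\le h/4$,
$$F_\xi(z_\xi)=F_0(z_0),\qquad F_\xi'(z_\xi)=0,\qquad \partial_\xi F_\xi(z)=-\chi\Big(\frac{z-z_0}h\Big)F_0''(z_\xi)(z-z_\xi). \tag{8}$$

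*Membership.* On the window, the affine function $T_\xi$ has size at most $C\tau h$ and slope at most $C\tau$. So for $i\le r+1$, the $i$th derivatives of $F_\xi-F_0$ and $S_\xi-S_0$ are bounded by $C\tau h^{1-i}$. Interpolating between $i=r$ and $i=r+1$ gives $\|S_\xi-S_0\|_\beta\le C\tau h^{1-\beta}=Cs$. The norm constraints thus hold for small $s$. The function $S_\xi$ is nonincreasing because $S_0'\le-c$ on the window.

Since $F_0''(z_0)\le-2\kappa'$, there is a fixed interval $\mathcal N$ around $z_0$ on which $F_0''\le-(\kappa+\kappa')$. We have $|F_\xi''-F_0''|\le Csh^{\beta-2}$, so $F_\xi''\le-2\kappa$ on $\mathcal N$ for small $s$. With (8), this gives the growth condition on $\mathcal N$. Elsewhere in $[0,1]$, for small $h$,
$$F_\xi(z_\xi)-F_\xi(z)=F_0(z_0)-F_0(z)\ge\kappa'(z-z_0)^2\ge\kappa(z-z_\xi)^2.$$
Hence $S_\xi\in\mathcal S_\rho$.

*Regret.* On the window $F_\xi''\le-\gamma'$. On the rest of $\mathcal N$, concavity shows that projecting onto the window increases $F_\xi$. Outside $\mathcal N$, including $z>1$, the loss exceeds a positive constant. In all cases $F_\xi(z_\xi)-F_\xi(p_t/W_t)\ge\gamma'Q_t/2$, which is the first claim.

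*Information.* Consider the record of all covariates, policy randomization and sales. Its likelihood depends on $\xi$ only through the Bernoulli factors for which $p_t/W_t$ lies in the window. These factors are continuously differentiable in $\xi$ and bounded away from zero. Their scores are martingale differences. By (8), the Fisher information of the record is
$$\mathcal I(\xi)=\sum_t\mathbb E_\xi\Big[\frac{(\partial_\xi S_\xi)^2}{S_\xi(1-S_\xi)}\Big(\frac{p_t}{W_t}\Big)\Big]\le(1+o(1))\frac{\gamma_0^2}{v_0}\sum_t\mathbb E_\xi Q_t,$$
where terms outside the window are zero.

Give $\xi$ the prior density $\tau^{-1}\cos^2(\pi\xi/(2\tau))$ on $[-\tau,\tau]$. This density vanishes at the endpoints and has Fisher information $\pi^2/\tau^2$. Under these conditions, the van Trees inequality (Gill and Levit, 1995) states that every function $\hat\xi$ of the record satisfies
$$\mathbb E(\hat\xi-\xi)^2\ge\frac1{\mathbb E\,\mathcal I(\xi)+\pi^2/\tau^2}.$$
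The right side is at least $\zeta$.

Fix $t$ and $x$, and let $\hat\xi$ be the value that $\bar z_t-z_0$ would take if $X_t=x$. It is a function of the earlier observations and the policy's randomization. Since $X_t$ is independent of these and of $\xi$, we obtain $\mathbb E[Q_t\mid X_t=x]\ge\zeta$. ∎

## References

Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research*.

Chai, J., Duan, Y., Fan, J., and Wang, K. (2026). Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207.

Fabian, V. (1967). Stochastic approximation of minima with improved asymptotic speed. *Annals of Mathematical Statistics*.

Fan, J., Guo, Y., and Yu, M. (2024). Policy optimization using semiparametric models for dynamic pricing. *JASA*. arXiv:2109.06368.

Fan, Y., Han, Y., Lv, J., Xu, X., and Zhou, Z. (2026). Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411.

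Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.

Javanmard, A. and Nazerzadeh, H. (2019). Dynamic pricing in high-dimensions. *JMLR*.

Keskin, N. B. and Zeevi, A. (2014). Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. *Operations Research*.

Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve: bounds on regret for online posted-price auctions. *FOCS*.

Locatelli, A. and Carpentier, A. (2018). Adaptivity to smoothness in X-armed bandits. *COLT*.

Polyak, B. and Tsybakov, A. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*.

Shah, V., Blanchet, J., and Johari, R. (2019). Semi-parametric dynamic contextual pricing. arXiv:1901.02045.

Wang, Y. and Chen, B. (2025). Tight regret bounds in contextual pricing with semi-parametric demand learning. Preprint.

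Wu, H., Guo, X., and Liu, X. (2018). Adaptive exploration-exploitation tradeoff for opportunistic bandits. *ICML*. arXiv:1709.04004.

Xu, J. and Wang, Y.-X. (2021). Logarithmic regret in feature-based dynamic pricing. *NeurIPS*.
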